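\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Exponents for the Nonconvex Relaxation of Noisy and Complex Phaseless Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
You, Huang and Wang proved that real, noiseless Phaseless Compressed Sensing (PCS) is solved by $\ell_p$-minimization once $p$ is below a constant $p^\ast$ defined through the vertices of certain polytopes. We determine how small $p$ has to be when the data may be complex and a noise tolerance $\sigma$ is allowed. Let $s$ be the sparsity level, and let $L$ and $R$ bound the column norms of the matrix and the entries of a sparsest solution. We show that, for all $\sigma$ outside a set of measure at most $\delta\leqslant 8LR$, one can take $p^\ast=\ln(1+1/s)/\ln(2^{10}LR/\delta)$, with no other condition on the matrix or the measurements. The best such constant is $\ln(1+1/s)/(\ln(LR/\delta)+o(1))$ as $LR/\delta\to\infty$, uniformly in $s$. The noiseless complex problem behaves very differently. For Gaussian-integer data of modulus at most $H$, its worst-case constant is $2^{-\Theta(s)}/\ln H$, with explicit bounds that do not involve the dimensions of the matrix.
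\vspace{3mm}

\noindent{\bf Key words:} Phase retrieval, phaseless compressed sensing, $\ell_p$-minimization, noise tolerance, error bound.
\end{abstract}

\section{Introduction}

Compressive Sensing (CS) looks for a solution of a linear system with as few nonzero entries as possible. The number $\|\x\|_0$ of such entries is discontinuous, so it is often replaced by $\|\x\|_p^p=\sum_l|x_l|^p$ with $p\in(0,1]$ (see, for example, \cite{Chartrand}). Fung and Mangasarian \cite{FM} and Peng, Yue and Li \cite{PYL} showed that this replacement yields a sparsest solution when $p$ is small enough. Yang, Chen and Xiang \cite{YCX} obtained the same conclusion under a real constraint $\|A\x-\bb\|_q\leqslant\sigma$ with $q\in\{1,\infty\}$, whose feasible set is again a polyhedron.

In Phaseless Compressed Sensing (PCS), only the moduli of the measurements are observed. Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\Phi\in\F^{m\times n}$, $\bb\in\mathbb{R}^m_+$ and $1\leqslant q\leqslant\infty$. For a tolerance $\sigma\geqslant0$, the model and its relaxation are
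\begin{align*}
(P_0^\sigma)\qquad&\min_{\x\in\F^n}\|\x\|_0\quad\textrm{s.t.}\;\;\big\||\Phi\x|-\bb\big\|_q\leqslant\sigma,\\
(P_p^\sigma)\qquad&\min_{\x\in\F^n}\|\x\|_p^p\quad\textrm{s.t.}\;\;\big\||\Phi\x|-\bb\big\|_q\leqslant\sigma.
\end{align*}
Recovery by such relaxations has been studied under null space and bi-Lipschitz conditions on $\Phi$ \cite{WX,XX}. Without conditions of this kind, You, Huang and Wang \cite{YHW} treated the case where $\sigma=0$ and $\Phi$ is real with full row rank. They proved that all optimal solutions of $(P_p^0)$ solve $(P_0^0)$ if $p<1$ and
\begin{equation}\label{old}
p<\frac{\ln(s+1)-\ln s}{\ln r_0-\ln r_m}.
\end{equation}
Here $s$ is the optimal value of $(P^0_0)$, $r_0$ bounds the optimal solutions, and $r_m$ is a smallest nonzero coordinate taken over the vertices of $2^m$ auxiliary polytopes. The estimate in \cite{YCX} has the same form. These two papers are the closest to ours.

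The number $r_m$ can be arbitrarily small. Moreover, the vertex argument is unavailable when $\F=\mathbb{C}$ or when the noise is measured in the Euclidean norm. This leads to the question of {\it how small $p$ really has to be, and on which features of the data the answer depends}. We give two answers.

The first concerns most tolerances. We prove that (\ref{old}) survives for both fields and every $q$, with $r_0$ replaced by a bound $R$ on one sparsest solution and $r_m$ replaced by $\delta/(2^{10}L)$. Here $L$ bounds the column norms of $\Phi$, and $\delta$ bounds the measure of the set of tolerances that we give up (Theorem \ref{main1}). The resulting constant depends on nothing else. We also find the best constant of this kind, up to an additive $o(1)$ in the denominator (Corollary \ref{sharp1}).

The second concerns a prescribed tolerance, in particular $\sigma=0$. For integer or Gaussian-integer data of modulus at most $H$, we prove that $p^\ast=1/(2^{8s+15}s^4\ln H)$ works for all $m$ and $n$ (Theorem \ref{main2}). Over $\mathbb{C}$, the exponential dependence on $s$ and the factor $\ln H$ are both necessary (Corollary \ref{sharp2}). To our knowledge, both answers are new.

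Section 2 collects the tools that we need. Section 3 studies the tolerances at which the relaxation fails, and then proves an explicit error bound. Section 4 derives the two expressions of $p^\ast$. Section 5 shows their sharpness by two examples, and Section 6 concludes.

We use the following notation. Vectors are written in boldface, $|\cdot|$ acts on them entrywise, $\mathbf{1}$ is the all-ones vector, $[n]:=\{1,\ldots,n\}$ and $a_+:=\max\{a,0\}$. The rows of $\Phi$ are $\phi_1,\ldots,\phi_m$, and $\Phi_S$ consists of the columns indexed by $S$. The imaginary unit is $\ii$, and $\lambda^\ast$ is Lebesgue outer measure on $\mathbb{R}$.

\section{Preliminaries}

Put $f(\x):=\||\Phi\x|-\bb\|_q$, and let $L>0$ be an upper bound for the $\ell_q$-norms of the columns of $\Phi$. The triangle inequality gives
\begin{equation}\label{lip}
|f(\x)-f(\x')|\leqslant\|\Phi(\x-\x')\|_q\leqslant L\|\x-\x'\|_1.
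\end{equation}
The feasible set is closed and $\|\cdot\|_p^p$ is coercive, so both problems have optimal solutions whenever they are feasible. For a fixed $\sigma$, we write $g(\x):=(f(\x)-\sigma)_+$.

\begin{Definition}\label{eb}
We say that ${\rm EB}(s,K,D)$ holds if the following is true for every $S\subseteq[n]$ with $\#(S)\leqslant s$, every $\uu$ supported in $S$ and every $r\in(0,1]$: if $g(\uu)\leqslant r^D/K$, then some feasible $\x$ supported in $S$ satisfies $\|\x-\uu\|_\infty\leqslant r$.
\end{Definition}

Part (i) of the next lemma is well known (see \cite{YCX,YHW}).

\begin{Lemma}\label{indep}
(i) If $S$ is the support of an optimal solution of $(P_0^\sigma)$, then the columns of $\Phi_S$ are linearly independent.

(ii) It is enough to check Definition \ref{eb} for those $S$, including $S=\emptyset$, for which the columns of $\Phi_S$ are linearly independent.
\end{Lemma}

\pf Let $\uu$ be supported in $S$, and let $S'\subseteq S$ index a basis of the column space of $\Phi_S$. There is a vector $\uu'$ supported in $S'$ with $\Phi\uu'=\Phi\uu$. This proves (i). For (ii), let $\x'$ be the vector provided for $(S',\uu',r)$. Then $\x:=\x'+\uu-\uu'$ serves for $(S,\uu,r)$.
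\ep

The following is a form of a classical covering lemma of Sierpi\'nski. We include the short proof.

\begin{Lemma}\label{cover}
Let $E\subset\mathbb{R}$ be bounded, and let $\tau_\sigma>0$ for each $\sigma\in E$. Call a finite set $F\subseteq E$ separated if the intervals $[\sigma,\sigma+\tau_\sigma)$, $\sigma\in F$, are pairwise disjoint. If $\sum_{\sigma\in F}\tau_\sigma\leqslant M$ for every separated $F$, then $\lambda^\ast(E)\leqslant M$.
\end{Lemma}

\pf Fix $h,\varepsilon>0$ and put $E_h:=\{\sigma\in E\mid\tau_\sigma\geqslant h\}$. Choose $\sigma_1\in E_h$ within $\varepsilon$ of $\inf E_h$. Given $\sigma_j$, choose $\sigma_{j+1}$ in $E_h\cap[\sigma_j+\tau_{\sigma_j},\infty)$ within $\varepsilon$ of the infimum of this set. Stop when there is nothing to choose. The chosen points form a separated set with at most $1+{\rm diam}(E)/h$ elements, and the intervals $[\sigma_j-\varepsilon,\sigma_j+\tau_{\sigma_j})$ cover $E_h$. Letting $\varepsilon\downarrow0$ gives $\lambda^\ast(E_h)\leqslant M$. Now let $h\downarrow0$, using the continuity of $\lambda^\ast$ along increasing sequences of sets.
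\ep

We also need the quadratic case of a theorem of Jeronimo, Perrucci and Tsigaridas.

\begin{Proposition}\label{jpt}{\rm(\cite[Theorem 1]{JPT})}
Let $T\subset\mathbb{R}^{n'}$, $n'\geqslant2$, be defined by $m'$ non-strict polynomial inequalities, let $C$ be a compact connected component of $T$, and let $G$ be a further polynomial. Suppose that all these polynomials have degree at most $2$ and integer coefficients of absolute value at most $H'$. If $\min_CG\neq0$, then
$$
|\min\nolimits_CG|\geqslant\big(2^{4+n'/2}\tilde H\big)^{-n'4^{n'}},\qquad\tilde H:=\max\{H',2n'+2m'\}.
$$
\end{Proposition}

\section{Properties of Problems $(P_0^\sigma)$ and $(P_p^\sigma)$}

The two subsections below are independent. The first prepares the result for most tolerances, and the second the result for a prescribed one.

\subsection{Tolerances at Which Problem $(P_p^\sigma)$ Fails}

\begin{Definition}
Let $s\geqslant1$ be an integer, $R>0$ and $\bar p\in(0,1]$. A tolerance $\sigma\geqslant0$ is $(s,R)$-admissible if $(P_0^\sigma)$ has optimal value $s$ and has an optimal solution with $\|\x\|_\infty\leqslant R$. We denote by $E(s,R,\bar p)$ the set of $(s,R)$-admissible $\sigma$ such that, for at least one $p\in(0,\bar p]$, some optimal solution of $(P_p^\sigma)$ does not solve $(P_0^\sigma)$.
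\end{Definition}

The set $E:=E(s,R,\bar p)$ lies in $[0,\|\bb\|_q)$, since $\mathbf{0}$ is feasible for larger $\sigma$. Put
\begin{equation}\label{w}
\rho:=\frac{s}{s+1},\qquad w:=\rho^{1/\bar p}.
\end{equation}
Throughout this subsection we assume that $L=R=1$. For each $\sigma\in E$, fix $p_\sigma\in(0,\bar p]$ and an optimal solution $\z_\sigma$ of $(P^\sigma_{p_\sigma})$ with $\|\z_\sigma\|_0\geqslant s+1$. Let $\tau_\sigma$ be the smallest modulus of a nonzero entry of $\z_\sigma$, and let
$$
c_\sigma:=\|\z_\sigma\|_{p_\sigma}^{p_\sigma},\qquad\nu_\sigma:=\bar p/p_\sigma\geqslant1.
$$

Deleting an entry of modulus $\tau$ raises the residual by at most $\tau$, but lowers the objective by the much larger amount $\tau^p$. So each failure forces a steep drop of the optimal value. As in Lebesgue's differentiation theorem for monotone functions, such drops can occupy only a small set. The additional difficulty here is that $p_\sigma$ varies with $\sigma$, and part (iii) below deals with it.

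\begin{Lemma}\label{drop}
Let $\sigma\in E$ and $Y>1$.
\begin{itemize}
\item[(i)] We have $\tau_\sigma\leqslant w$.
\item[(ii)] If $\tau_\sigma\geqslant w^Y$, then $\nu_\sigma\leqslant Y$ and $s-(Y-1)\leqslant c_\sigma\leqslant s$.
\item[(iii)] Let $\tau_\sigma\geqslant w^Y$ and $0<\eta\leqslant1/Y$. If $\sigma'\in E$ satisfies $\sigma'\geqslant\sigma+\tau_\sigma$ and $|\nu_{\sigma'}-\nu_\sigma|\leqslant\eta$, then
$$
c_{\sigma'}\leqslant c_\sigma-2^{-Y}+\eta Y\max\{1,Y-1\}.
$$
\end{itemize}
\end{Lemma}

\pf We omit the subscript $\sigma$ and put $\theta:=\tau^p$ and $t:=\|\z\|_0\geqslant s+1$. Comparing $\z$ with a sparsest feasible vector whose entries have modulus at most $1$, we get
\begin{equation}\label{count}
(s+1)\theta\leqslant c\leqslant s.
\end{equation}
This is the comparison that underlies (\ref{old}). It gives $\tau\leqslant\rho^{1/p}=w^\nu\leqslant w$, which proves (i).

Suppose from now on that $\tau\geqslant w^Y$. Then $\nu\leqslant Y$ and $\theta\geqslant\rho^{Y/\nu}\geqslant\rho^Y\geqslant2^{-Y}$. For $a\geqslant0$ we have $\rho^a\geqslant e^{-a/s}\geqslant1-a/s$. Hence
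\begin{equation}\label{theta}
c\geqslant(s+1)\rho^Y=s\rho^{Y-1}\geqslant s-(Y-1),\qquad s(1-\theta)\leqslant Y,
\end{equation}
and (ii) follows.

For (iii), let $\uu$ be obtained from $\z$ by setting one entry of modulus $\tau$ to zero. By (\ref{lip}), $f(\uu)\leqslant\sigma+\tau\leqslant\sigma'$. Put $a_l:=|u_l|^p\geqslant\theta$ for $l$ in the support of $\uu$, and put $\gamma:=p_{\sigma'}/p=\nu/\nu_{\sigma'}\in[1-\eta,1+\eta]$. The optimality of $\z_{\sigma'}$ gives
$$
c_{\sigma'}\leqslant\sum_la_l^\gamma,\qquad\mbox{while}\qquad\sum_la_l=c-\theta\leqslant c-2^{-Y}.
$$
It remains to bound $\sum_l(a_l^\gamma-a_l)$.

Case (a): $\gamma\leqslant1$. Since $\eta Y\leqslant1$, we have
$$
a_l^\gamma\leqslant a_l\theta^{-\eta}\leqslant a_l(1+1/s)^{\eta Y}\leqslant a_l(1+\eta Y/s).
$$
As $\sum_la_l\leqslant s$, it follows that $\sum_l(a_l^\gamma-a_l)\leqslant\eta Y$.

Case (b): $\gamma>1$. Only indices with $a_l>1$ contribute positive terms, so we may assume that there are $k\geqslant1$ of them. Each of the other $t-k$ nonzero entries of $\z$ contributes at least $\theta$ to $c$. Using $\theta<1$ and (\ref{theta}), we obtain
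$$
\sum_{a_l>1}(a_l-1)\leqslant c-k-(t-k)\theta\leqslant s-1-s\theta\leqslant Y-1.
$$
In particular $a_l\leqslant Y$. For $a_l>1$ this gives $a_l^\gamma-a_l\leqslant a_l(a_l^\eta-1)\leqslant\eta Y(a_l-1)$. Therefore $\sum_l(a_l^\gamma-a_l)\leqslant\eta Y(Y-1)$.
\ep

\begin{Lemma}\label{packing}
Let $F\subseteq E$ be separated in the sense of Lemma \ref{cover}, and let $N(Y)$ be the number of $\sigma\in F$ with $\tau_\sigma\geqslant w^Y$. Then $N(7/6)\leqslant1$, and $N(Y)\leqslant32^Y$ for every integer $Y\geqslant2$.
\end{Lemma}

\pf Suppose that two points $\sigma<\sigma'$ are counted by $N(7/6)$. By Lemma \ref{drop}(ii), we may apply Lemma \ref{drop}(iii) with $Y=7/6$ and $\eta=1/6$. We get $c_\sigma-c_{\sigma'}\geqslant2^{-7/6}-7/36>1/6$. This is impossible, because both numbers lie in $[s-1/6,s]$.

For an integer $Y\geqslant2$, take $\eta:=2^{-Y-1}Y^{-2}$. Divide $[1,Y]$ into $(Y-1)/\eta\leqslant2^{Y+1}Y^3$ intervals of length $\eta$, and group the points counted by $N(Y)$ according to the interval containing $\nu_\sigma$. Within a group, $c_\sigma$ falls by at least $2^{-Y-1}$ from each point to the next larger one, and it stays in an interval of length $Y-1$. So a group has at most $1+2^{Y+1}(Y-1)\leqslant2^{Y+1}Y$ points, and $N(Y)\leqslant4^{Y+1}Y^4$. This bound equals $32^2$ at $Y=2$, and it grows by a factor less than $32$ when $Y$ increases by one.
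\ep

\subsection{An Error Bound for Integer Data}

In this subsection $q=\infty$ and $\sigma$ is fixed. When $\sigma=0$, the two problems do not depend on $q$, so this is no restriction. With $\alpha_j:=(b_j-\sigma)_+$ and $\beta_j:=b_j+\sigma$, we have
$$
g(\uu)=\max_{j\in[m]}{\rm dist}\big(|\phi_j\uu|,[\alpha_j,\beta_j]\big).
$$

\begin{Definition}
Let $H\geqslant2$ be an integer. The data have height at most $H$ if the entries of $\Phi$ lie in $(\mathbb{Z}+\ii\mathbb{Z})\cap\F$ and have modulus at most $H$, and all $\alpha_j^2,\beta_j^2$ are integers not exceeding $H^2$.
\end{Definition}

Rational data can be brought to this form by clearing denominators. Effective \L ojasiewicz inequalities for general semialgebraic sets can be found in \cite{BM,Kollar}. We need a version with an explicit constant, and we deduce it from Proposition \ref{jpt}.

\begin{Lemma}\label{height}
Suppose that the data have height at most $H$, and let $s\geqslant1$.
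\begin{itemize}
\item[(i)] Let $\#(S)\leqslant s$ and let the columns of $\Phi_S$ be linearly independent. If $\uu$ is supported in $S$ and $g(\uu)\leqslant1$, then $\|\uu\|_\infty\leqslant2(sH)^s$.
\item[(ii)] ${\rm EB}(s,K,D)$ holds with $D:=(2s+1)4^{2s+1}$ and $K:=(sH)^{15sD}$.
\end{itemize}
\end{Lemma}

\pf (i) We have $|\phi_j\uu|\leqslant H+1\leqslant2H$ for all $j$. Apply Cramer's rule to a nonsingular submatrix of $\Phi_S$ of order $\#(S)$. The denominator is a nonzero Gaussian integer, and each numerator has modulus at most $2\,s!\,H^s$.

(ii) Let $S,\uu,r$ be as in Definition \ref{eb}, with $g(\uu)\leqslant r^D/K<1$. By Lemma \ref{indep}(ii), we may assume that the columns of $\Phi_S$ are independent. If $S=\emptyset$, then $g(\mathbf{0})=\max_j\alpha_j<1$ forces every $\alpha_j$ to vanish, and $\x=\mathbf{0}$ works.

Otherwise, describe a vector $\x$ supported in $S$ by its real coordinates $\xi_1,\ldots,\xi_d$, where $1\leqslant d\leqslant2s$. Choose an integer $N\in[2/r,3/r]$ and put $k_l:=\lfloor N\xi_l(\uu)\rfloor$. Let $T\subset\mathbb{R}^{d+1}$ be the compact set of pairs $(\x,t)$ satisfying
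$$
k_l\leqslant N\xi_l\leqslant k_l+1,\qquad0\leqslant t\leqslant1,\qquad\alpha_j^2-t\leqslant|\phi_j\x|^2\leqslant\beta_j^2+t
$$
for all $l$ and $j$. Since $\beta_j\leqslant H$ and $g(\uu)\leqslant1$, it contains $(\uu,t_0)$, where
\begin{equation}\label{t0}
t_0:=3Hg(\uu)\leqslant3Hr^D(sH)^{-15sD}<r^D(sH)^{-14sD}.
\end{equation}

The matrix $\Phi_S$ has at most $(2H+1)^{2s}\leqslant H^{5s}$ distinct rows. For each of them we keep only the largest $\alpha_j$ and the smallest $\beta_j$. Then $T$ is defined by $m'\leqslant2H^{5s}+4s+2$ inequalities in $n'=d+1\leqslant2s+1$ variables, so $2n'+2m'\leqslant5H^{5s}$. The coefficients are integers, and by (i) their absolute values are at most $\max\{2H^2,7(sH)^s/r\}$. In the notation of Proposition \ref{jpt}, we thus have
$$
\tilde H\leqslant7(sH)^{5s}/r,\qquad2^{4+n'/2}\tilde H\leqslant(sH)^{14s}/r,\qquad n'4^{n'}\leqslant D.
$$
Hence the minimum of $t$ on the component of $T$ containing $(\uu,t_0)$ is either zero or at least $r^D(sH)^{-14sD}$. By (\ref{t0}) it is zero. A point $(\x,0)\in T$ gives a feasible $\x$ with $\|\x-\uu\|_\infty\leqslant\sqrt2/N\leqslant r$.
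\ep

\section{Equivalence of Problems $(P_0^\sigma)$ and $(P_p^\sigma)$}

We begin by measuring the set of tolerances at which the relaxation fails. The field, the norm $\ell_q$ and the data $\Phi,\bb$ are arbitrary.

\begin{Theorem}\label{measure}
If $w=(s/(s+1))^{1/\bar p}\leqslant2^{-7}$, then
$$
\lambda^\ast\big(E(s,R,\bar p)\big)\leqslant LR\,w\,(1+2^{11}w^{1/6})\leqslant2^{10}LR\,w.
$$
\end{Theorem}

\pf Replacing $(\Phi,\x,\bb,\sigma)$ by $(\Phi/L,\x/R,\bb/(LR),\sigma/(LR))$, we may assume that $L=R=1$. Let $F\subseteq E$ be separated. By Lemma \ref{drop}(i), each $\tau_\sigma$ lies in $[w^{7/6},w]$, in $[w^2,w^{7/6})$, or in $[w^Y,w^{Y-1})$ for an integer $Y\geqslant3$. Lemma \ref{packing} gives
$$
\sum_{\sigma\in F}\tau_\sigma\leqslant w+2^{10}w^{7/6}+\sum_{Y\geqslant3}32^Yw^{Y-1}=w+2^{10}w^{7/6}+\frac{2^{15}w^2}{1-32w}.
$$
The last term is at most $\frac43\,2^{15-35/6}w^{7/6}\leqslant2^{10}w^{7/6}$. The first inequality now follows from Lemma \ref{cover}, and the second from $1+2^{11-7/6}<2^{10}$.
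\ep

Choosing $\bar p$ so that $w=\delta/(2^{10}LR)$, we arrive at our first main result.

\begin{Theorem}\label{main1}
Let $\F\in\{\mathbb{R},\mathbb{C}\}$, $1\leqslant q\leqslant\infty$ and $\bb\in\mathbb{R}_+^m$, and let the columns of $\Phi\in\F^{m\times n}$ have $\ell_q$-norm at most $L$. For $s\geqslant1$, $R>0$ and $0<\delta\leqslant8LR$, put
\begin{equation}\label{pstar1}
p^\ast:=\frac{\ln(s+1)-\ln s}{\ln(2^{10}LR)-\ln\delta}.
\end{equation}
Then there is a set $E$ with $\lambda^\ast(E)\leqslant\delta$ such that, for all $(s,R)$-admissible $\sigma\notin E$ and all $p\in(0,p^\ast]$, each optimal solution of $(P_p^\sigma)$ is optimal for $(P_0^\sigma)$.
\end{Theorem}

\begin{Remark}
(i) Admissibility can always be arranged. Take $R=2\|\bb\|_q\max_S\|\Phi_S^\dagger\|_{q\to\infty}$, where $\dagger$ denotes the pseudoinverse and $S$ runs over the sets of $s$ independent columns. By Lemma \ref{indep}(i), every $\sigma$ with optimal value $s$ is then $(s,R)$-admissible, because feasible vectors satisfy $\|\Phi\x\|_q\leqslant\|\bb\|_q+\sigma<2\|\bb\|_q$.

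(ii) The proof uses only (\ref{lip}). So Theorems \ref{measure} and \ref{main1} hold for every nonnegative loss that is $L$-Lipschitz for the $\ell_1$-norm. This includes the loss $\|A\x-\bb\|_2$ of noisy CS, which the equivalence theorem of \cite{YCX} does not cover.
\end{Remark}

We turn to a prescribed tolerance. As is usual in the theory of exact penalties, an error bound is used to move a nearly feasible point back to the feasible set.

\begin{Proposition}\label{exact}
Let $(P_0^\sigma)$ have optimal value $s\geqslant1$, and let $K\geqslant\max\{2,s,L\}$ and $D\geqslant s$. Suppose that ${\rm EB}(s,K,D)$ holds and that $\sigma$ is $(s,K)$-admissible. If $0<p\leqslant1/(12D\ln K)$, then each optimal solution of $(P_p^\sigma)$ is optimal for $(P_0^\sigma)$.
\end{Proposition}

\pf Note that $p\leqslant sp<1/5$. Suppose that an optimal solution $\z$ of $(P_p^\sigma)$ has more than $s$ nonzero entries. Reorder the coordinates so that the moduli $a_l:=|z_l|$ are nonincreasing. Admissibility gives $\|\z\|_p^p\leqslant sK^p$.

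Let $\uu'$ keep the first $s-1$ entries of $\z$ and vanish elsewhere. No feasible vector has fewer than $s$ nonzero entries, so Definition \ref{eb} with $r=1$ shows that $g(\uu')>1/K$. By (\ref{lip}),
$$
\frac1K<K\sum_{l\geqslant s}a_l\leqslant Ka_s^{1-p}\|\z\|_p^p\leqslant K^{2+p}a_s^{1-p}.
$$
Since $(3+p)/(1-p)\leqslant4$, we get $a_s\geqslant K^{-4}$. Consequently,
$$
0<t:=\sum_{l>s}a_l^p\leqslant s(K^p-K^{-4p})\leqslant5spK^p\ln K\leqslant\tfrac5{12}e^{1/12}<\tfrac12.
$$

Now let $\uu$ keep the first $s$ entries of $\z$, and put $r:=tK^{-4}$. We have $1/p-D\geqslant7D\log_2K\geqslant(4D+2)\log_2K$. Together with $t<1/2$, this gives
$$
g(\uu)\leqslant K\sum_{l>s}a_l\leqslant Kt^{1/p}\leqslant t^DK^{-4D-1}=r^D/K.
$$
Hence there is a feasible $\x$ supported in $[s]$ with $|x_l|\leqslant a_l+r$. By concavity and $a_s\geqslant K^{-4}$,
$$
\|\x\|_p^p\leqslant\sum_{l\leqslant s}\big(a_l^p+pa_l^{p-1}r\big)\leqslant\|\z\|_p^p-t+spK^4r=\|\z\|_p^p-(1-sp)t.
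$$
This contradicts the optimality of $\z$.
\ep

Combining this with the error bound of Subsection 3.2 yields our second main result.

\begin{Theorem}\label{main2}
Let $\F\in\{\mathbb{R},\mathbb{C}\}$, and let $\sigma=0$ or $q=\infty$. Suppose that the data have height at most $H$ and that $(P_0^\sigma)$ has optimal value $s\geqslant1$. Put
\begin{equation}\label{pstar2}
p^\ast:=\frac1{2^{8s+15}s^4\ln H}.
\end{equation}
Then, for all $p\in(0,p^\ast]$, each optimal solution of $(P_p^\sigma)$ is optimal for $(P_0^\sigma)$.
\end{Theorem}

\pf We may take $q=\infty$ and $L=H$. Let $K$ and $D$ be as in Lemma \ref{height}(ii). By Lemmas \ref{indep}(i) and \ref{height}(i), $\sigma$ is $(s,K)$-admissible, so Proposition \ref{exact} applies. Since $D\leqslant12s\,16^s$ and $\ln(sH)\leqslant s\ln H$, we have
$$
12D\ln K=180sD^2\ln(sH)\leqslant25920\,s^4\,256^s\ln H\leqslant1/p^\ast,
$$
as required.
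\ep

\begin{Remark}
Integrality serves only to make $K$ and $D$ explicit. For arbitrary data, $g$ is semialgebraic if $q$ is rational or infinite. When $\Phi_S$ has independent columns, the vectors supported in $S$ with $g\leqslant1$ form a compact set. On this set, either $g$ is bounded away from zero or the classical \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} bounds a power of the distance to its zeros by a multiple of $g$. So Proposition \ref{exact} applies with some $K$ and $D$. In particular, it contains the existence statement of \cite{YHW}.
\end{Remark}

\section{Examples}

The two examples in this section show how far (\ref{pstar1}) and (\ref{pstar2}) can be improved.

\begin{Example}\label{ex1}
Let $\F$, $q$ and $s\geqslant1$ be arbitrary, and let $\bar p$ be such that $w<1/4$ in (\ref{w}). Put $\varepsilon:=2\sqrt w$ and $\tau:=(1-\varepsilon)w$. For $\x=(\y,\z)\in\F^s\times\F^{s+1}$, write $\mu:=(y_1+\cdots+y_s)/s$ and define
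$$
\Phi\x:=\big(\z+\tau\mu\mathbf{1},\;\tfrac14(\y-\mu\mathbf{1})\big),\qquad\bb:=(\tau\mathbf{1},\mathbf{0}).
$$
Then one can take $L=1$, and $E(s,1,\bar p)$ contains $[0,(1-2\sqrt w)^2w]$.
\end{Example}

First, we check the columns. Those belonging to $\z$ have norm $1$. Those belonging to $\y$ have $\ell_1$-norm at most $(s+1)\tau/s+1/2\leqslant1$.

Second, we solve $(P_0^\sigma)$ for $0\leqslant\sigma\leqslant(1-\varepsilon)\tau=(1-2\sqrt w)^2w$. Let $(\y,\z)$ be feasible with at most $s$ nonzero entries. Some entry of $\z$ vanishes, so $\big|\tau|\mu|-\tau\big|\leqslant\sigma$, and hence $|\mu|\geqslant\varepsilon$. For every $l\in[s]$ we have $|y_l-\mu|\leqslant4\sigma<4w=\varepsilon^2\leqslant\varepsilon|\mu|$, and therefore
\begin{equation}\label{ylarge}
|y_l|>(1-\varepsilon)|\mu|>0.
\end{equation}
Thus $\|\y\|_0=s$ and $\z=\mathbf{0}$. Since $(\mathbf{1},\mathbf{0})$ has zero residual, $\sigma$ is $(s,1)$-admissible.

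Third, we show that no such $(\y,\mathbf{0})$ solves $(P^\sigma_{\bar p})$. The vector $(\mathbf{0},\tau\mu\mathbf{1})$ has the same first $s+1$ residuals, and its other residuals vanish. So it is feasible. By (\ref{ylarge}), its objective value is
$$
(s+1)(\tau|\mu|)^{\bar p}=s\big((1-\varepsilon)|\mu|\big)^{\bar p}<\|\y\|_{\bar p}^{\bar p}.
$$
Hence $\sigma\in E(s,1,\bar p)$, as claimed.

Since $\bar p$ can be arbitrarily small, an exceptional set cannot be avoided in Theorem \ref{main1}. The example also matches the leading term of Theorem \ref{measure}, which identifies the best exponent.

\begin{Corollary}\label{sharp1}
Fix $\F,q,s,L,R,\delta$ and put $\kappa:=LR/\delta$. Let $p_{\rm opt}$ be the supremum of those $\bar p\in(0,1]$ for which $\lambda^\ast(E(s,R,\bar p))\leqslant\delta$ for all $m,n,\bb$ and all $\Phi$ with column norms at most $L$. Then, as $\kappa\to\infty$,
$$
p_{\rm opt}=\frac{\ln(s+1)-\ln s}{\ln\kappa+O(\kappa^{-1/6})},
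$$
with an absolute implied constant.
\end{Corollary}

\pf By scaling, let $L=R=1$, and let $\kappa$ be large. For $w=\kappa^{-1}/(1+2^{11}\kappa^{-1/6})$, Theorem \ref{measure} bounds the measure by $\kappa^{-1}$. For $w=\kappa^{-1}(1+5\kappa^{-1/2})$, the measure in Example \ref{ex1} is at least $w(1-4\sqrt w)>\kappa^{-1}$. The set $E(s,1,\bar p)$ grows with $\bar p=\ln(1+1/s)/\ln(1/w)$, so $p_{\rm opt}$ lies between the two corresponding exponents.
\ep

The next example uses repeated squaring, a standard source of doubly exponentially small numbers (see \cite[Example 13]{JPT} and \cite{Kollar}). Here the squaring is carried out by phaseless measurements.

\begin{Example}\label{ex2}
Let $s\geqslant4$ and $H\geqslant9$ be integers, and let $k:=s-2$ and $\sigma=0$. Consider the following $2s+1$ equations in the complex unknowns $x_0,\ldots,x_k,y,v_1,v_2$:
\begin{align}
&|x_0|=1,\qquad|Hx_1|=1,\qquad|x_j-x_0|=1\quad(1\leqslant j\leqslant k),\label{e1}\\
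&|x_{j+1}-\ii x_0-\ii x_j|=1\quad(1\leqslant j<k),\label{e2}\\
&|y-x_0|=|y-\ii x_0|=1,\qquad|x_k+v_l+\ii x_0-y|=1\quad(l=1,2).\label{e3}
\end{align}
The data have height at most $H$, and $(P_0^0)$ has optimal value $s$. If $2^{4-s}/\log_2H\leqslant p\leqslant1$, then no optimal solution of $(P_p^0)$ solves $(P_0^0)$.
\end{Example}

First, we solve (\ref{e1}) and (\ref{e2}). After a global rotation, $x_0=1$. There are two choices of $x_1$, both of modulus $1/H\leqslant1/8$. Suppose that $a=x_j$ satisfies $|a-1|=1$ and $0<|a|\leqslant1/8$, and put $c:=\ii(1+a)$. Then $|c|^2=1+2|a|^2$ and $5/4\leqslant|1\pm c|<2$. The candidates for $x_{j+1}$ are the two intersection points $\zeta,\zeta'$ of the unit circles centred at $1$ and $c$, labelled so that $|\zeta|\leqslant|\zeta'|$. Substituting $\bar\zeta=\zeta/(\zeta-1)$ into $|\zeta-c|^2=1$ shows that they are the roots of
$$
(1-\bar c)\zeta^2-(1-\bar c)(1+c)\zeta+1-|c|^2=0.
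$$
Thus $\zeta+\zeta'=1+c$ and $|\zeta\zeta'|=2|a|^2/|1-c|$. In particular $|\zeta'|\geqslant5/8$, and so
\begin{equation}\label{square}
0<|\zeta|\leqslant3|a|^2\leqslant1/8,\qquad|\zeta'-(1+\ii)|\leqslant1/4.
\end{equation}
The choice $x_{j+1}=\zeta'$ is impossible when $j+1<k$. Indeed, the next centre $\ii(1+\zeta')$ would be at distance at least $2\sqrt2-1/4>2$ from $1$. So each of $x_2,\ldots,x_{k-1}$ is the small root, while $x_k$ can be either root. Let $\zeta_k$ denote the small one. By (\ref{square}) and $H\geqslant9$,
\begin{equation}\label{tiny}
0<3|\zeta_k|\leqslant(3/H)^{2^{k-1}}\leqslant H^{-2^{s-4}}.
\end{equation}

Second, we solve $(P_0^0)$. All of $x_0,\ldots,x_k$ are nonzero, and (\ref{e3}) forces $y\in\{0,1+\ii\}$. If $y=1+\ii$, then $v_1=v_2=0$ is feasible. If $y=0$, then $v_l=0$ would give $|x_k+\ii|=|x_k-1|=1$, that is, $x_k\in\{0,1-\ii\}$. This is excluded by (\ref{square}), so both $v_1$ and $v_2$ are nonzero. Hence the optimal value is $k+2=s$, and the optimal solutions are those with $y=1+\ii$ and $v_1=v_2=0$.

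Third, take any such solution and replace $(x_k,y,v_1,v_2)$ by $(\zeta_k,0,-\zeta_k,-\zeta_k)$. The new vector is feasible. If $p\geqslant2^{4-s}/\log_2H$, then (\ref{tiny}) shows that the objective changes by at most $2|\zeta_k|^p-2^{p/2}\leqslant1-2^{p/2}<0$. So no optimal solution of $(P_0^0)$ solves $(P_p^0)$, as claimed.

Together with Theorem \ref{main2}, this proves the following.

\begin{Corollary}\label{sharp2}
Let $\pi(s,H)$ be the supremum of those $\bar p\in(0,1]$ such that, for all $p\in(0,\bar p]$ and all complex noiseless problems of height at most $H$ and optimal value $s$, each optimal solution of $(P_p^0)$ solves $(P_0^0)$. For $s\geqslant4$ and $H\geqslant9$,
$$
\frac{2^{-8s-15}}{s^4\ln H}\leqslant\pi(s,H)\leqslant\frac{2^{4-s}\ln2}{\ln H}.
$$
\end{Corollary}

\begin{Remark}
(i) No real example of this size exists. Let $\F=\mathbb{R}$, $\sigma=0$ and $0\leqslant p<1$, and let $\Phi,\bb$ have integer entries bounded by $H$. Optimal solutions are supported on independent columns, by \cite[Theorem 2.1]{YCX} applied to each sign pattern. By Cramer's rule, their nonzero entries have modulus between $(mH)^{-m}$ and $(mH)^m$. The comparison behind (\ref{old}) then shows that $p<\ln(1+1/s)/(2m\ln(mH))$ suffices. For $m=2s+1$, this is only polynomially small in $s$.

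(ii) Example \ref{ex2} can be made to have full row rank and $m\ll n$, as assumed in \cite{YHW}. Add $M$ copies of the equation $|x_0|=1$, and put $m':=2s+1+M$. Append new unknowns $h_1,\ldots,h_{m'}$ with coefficient matrix $I+2W$, where $W\in\{0,\pm1\}^{m'\times m'}$. This matrix has odd determinant. Choose $W$ so that, for every $S\subseteq[m']$ of size $s$, every pattern in $\{0,\pm1\}^S$ occurs in some added row of $W$ with index outside $S$. A uniformly random $W$ fails with probability at most $(3m')^s(1-3^{-s})^{M-s}$, which is less than $1$ for large $M$. A solution with at most $s$ nonzero entries and $h_l\neq0$ would now satisfy $|x_0|=|x_0+2h_l|=|x_0-2h_l|=1$, which is impossible. So the sparsest solutions are unchanged, and the cheaper vectors found above remain feasible. Finally, append zero columns.
\end{Remark}

\section{Conclusions}

We have shown that, outside a set of tolerances of measure $\delta$, the relaxation of real or complex PCS is exact for $p$ up to about $\ln(1+1/s)/\ln(LR/\delta)$, and that this value is asymptotically the best possible. This result gives no information about one tolerance fixed in advance. For the noiseless complex problem with Gaussian-integer data, the worst-case exponent is instead $2^{-\Theta(s)}/\ln H$. Our bounds place the base of this exponential between $2$ and $256$, and we have not determined it. All results concern global optimal solutions and do not address the cost of computing them.

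\end{document}
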